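\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}

\title{\bf Graph-Independent Linear Observers for the Distributed Estimation Problem: Exact Eigenratio Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A detectable discrete-time LTI plant is measured by $m$ observers that communicate once per step over a weighted undirected graph. We study linear observers whose updates are affine in the link weights. Their gains are chosen knowing only the plant, $m$, and an interval $[\ell,u]$, $0<\ell<u$, that contains the Laplacian eigenvalues $\lambda_2,\dots,\lambda_m$.

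We prove that the estimates can be made to converge uniformly over arbitrarily switching graphs if and only if every mode hidden from some observer has modulus below $(u+\ell)/(u-\ell)$. For an unknown fixed graph the exact bound is $(\sqrt u+\sqrt\ell)/(\sqrt u-\sqrt\ell)$. In particular, the hypothesis under which Park and Martins stabilized their augmented observer on one known graph yields a single set of gains for all these graphs. For a fixed plant and fixed sensor types, our observers have constant gains and messages of dimension $O(\log m)$. For an exponentially unstable scalar plant with one sensor, this order is optimal among stable, diffusively coupled, constant-gain networks whose sensor-free observers are identical.
\end{abstract}

\section{INTRODUCTION}
We consider $m\ge2$ observers, each of which measures a part of the output of the plant
\begin{equation}\label{plant}
x(k+1)=Ax(k),\qquad y_i(k)=C_ix(k),\qquad i\in\{1,\dots,m\},
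\end{equation}
where $x(k)\in\R^n$ and $C=(C_1^T,\dots,C_m^T)^T$. Once per step, each observer exchanges a message with its neighbors in a communication graph. Observer $i$ must produce an estimate with $\hat x_i(k)-x(k)\to0$. Our aim is to achieve this with linear observers whose gains are chosen before the graph is known, and to determine exactly when that is possible.

Park and Martins \cite{pm12} introduced an observer with an augmented state. They proved that it can be stabilized on a given undirected graph if $(A,C)$ is detectable and
\begin{equation}\label{pm}
\rho(A)<\frac{\lambda_m+\lambda_2}{\lambda_m-\lambda_2},
\end{equation}
and they raised the question of switching graphs. For a known graph, \eqref{pm} was later removed: it is necessary and sufficient that each source component of the graph be detectable \cite{pm17}. One can also dispense with the augmented state \cite{ms18} or, for observable plants on strongly connected graphs, assign the spectrum \cite{wm18}. Fattore \emph{et al.} \cite{fattore} give exact conditions for two particular structures in terms of submatrices of a given Laplacian. In all these results the gains are designed for the graph at hand.

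For changing graphs, Wang \emph{et al.} \cite{split} use several communication rounds per step. Mitra \emph{et al.} \cite{aoi} need neither extra rounds nor a spectral condition, but their observers switch their updates according to exchanged age counters and so form a nonlinear system. In continuous time, sufficient conditions are known for marginally stable plants \cite{liuhuang} and, under further assumptions, for unstable ones \cite{chen,koo}.

The closest work is that of Yan \emph{et al.} \cite{yan}, who combine local filters with a synchronization protocol tuned from $\lambda_2$ and $\lambda_m$. They require \eqref{pm} with $\rho(A)$ replaced by the product of the moduli of all unstable eigenvalues, as in \cite{youxie}. They also note that a filtered protocol (cf.\ \cite{gu}) replaces $\lambda_2,\lambda_m$ by their square roots. Their scheme relies on exact initialization, because a mismatch between the sum of the consensus states and the local filter states evolves with the unstable eigenvalues of $A$.

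This paper keeps the hypothesis and the observer structure of \cite{pm12} and strengthens the conclusion. One set of gains stabilizes the full error dynamics on all graphs with given spectral bounds, under arbitrary switching. We then find necessary and sufficient conditions for graph-independent linear observers, both for switching graphs and for fixed ones. For fixed unweighted graphs we show that the quantifiers in the existence theorem of \cite{pm17} can be exchanged, at the price of a very large order. Finally, we bound the dimension of the messages.

Several ideas are borrowed. Feeding local filters into dynamic average consensus \cite{kia} appears in \cite{bai,yan}. The conversion of a periodic scheme into a time-invariant one is the cyclic reformulation \cite{bc}, and exact averaging by annihilating polynomials is from \cite{sh}. Our two bounds have the form of known limits for a single loop with a time-varying \cite{rs} or a constant \cite{kt} uncertain gain. Chebyshev acceleration, and its failure on time-varying graphs, are familiar in distributed optimization \cite{scaman,kovalev}. The new step is to attain these bounds with an internally stable network, for arbitrary Jordan structure, when no observer can detect the plant alone.

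\medskip\noindent\textbf{We use the following notation.}
\begin{itemize}
\item A graph has weights $a_{ij}\ge0$, $i\ne j$, with $a_{ij}>0$ when $i$ hears $j$. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. Unless stated otherwise $a_{ij}=a_{ji}$, and $0=\lambda_1\le\dots\le\lambda_m$ are the eigenvalues of $L$.
\item For $0<\ell<u$, $\cL$ is the set of all $m\times m$ Laplacians with $\ell\le\lambda_2$ and $\lambda_m\le u$. We put $q=(\sqrt u-\sqrt\ell)/(\sqrt u+\sqrt\ell)$.
\item $\one$ is the all-ones vector, $e_1$ the first unit vector, $J=\one\one^T/m$ and $\Pi=I_m-J$. For $t\in[\ell,u]$, $t\Pi\in\cL$ is the Laplacian of the complete graph with weights $t/m$.
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. Omitting an observer index stacks the vectors of all observers.
\item $\cU_i$ is the unobservable subspace of $(A,C_i)$, and $P_i$ is the orthogonal projector onto $\cU_i^\perp$. The largest modulus of a mode hidden from some observer is $\rho_*=\max_i\rho(A|_{\cU_i})$, where a zero subspace contributes $0$.
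\item A source component of a directed graph is a strongly connected component with no entering edge. It is detectable if the plant is detectable from the outputs of its members.
\end{itemize}

Section \ref{sec:problem} defines the observers. Section \ref{sec:main} states and proves the results, and Section \ref{sec:disc} discusses their limits. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}
Let $L(k)$ be the Laplacian at time $k$, let $[w_{ij}]=I_m-\alpha L(k)$, and let $r_j=y_j-C_j\hat x_j$. The augmented observer of \cite{pm12}, with $z_i\in\R^\mu$, is
\begin{equation}\label{aug}
\begin{aligned}
\hat x_i(k+1)&=\textstyle\sum_j\big[w_{ij}A\hat x_j(k)+H_{ij}r_j(k)+S_{ij}z_j(k)\big],\\
z_i(k+1)&=\textstyle\sum_j\big[R_{ij}z_j(k)+Q_{ij}r_j(k)\big].
\end{aligned}
\end{equation}
With $\delta_{ij}$ the Kronecker delta, we look for gains of the form
\begin{equation}\label{gains}
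H_{ij}=\delta_{ij}H_i,\quad Q_{ij}=\delta_{ij}Q_i,\quad S_{ij}=\delta_{ij}S_i+w_{ij}S_0,\quad R_{ij}=\delta_{ij}R_i+w_{ij}R_0.
\end{equation}
The graph then enters only through $w_{ij}$, and its sparsity pattern is respected at every time. The variables $(x-\hat x_i,z_i)_{i=1}^m$ obey an autonomous linear recursion, called the error dynamics.

Our necessary conditions apply to a much larger class. Let $\zeta_i$ be a state of any finite dimension and let $\omega_i=(\zeta_i,y_i)$. A \emph{graph-independent observer} is a network
\begin{equation}\label{gen}
\zeta_i(k+1)=F_i\omega_i(k)+\sum_{j\ne i}a_{ij}(k)\big[F_{ij}\omega_j(k)+F'_{ij}\omega_i(k)\big],\qquad \hat x_i(k)=E_i\omega_i(k).
\end{equation}
Its matrices may depend on $k$, on $A,C_1,\dots,C_m$, and on the set of possible graphs, but not on which graphs occur. It has \emph{constant gains} if the matrices do not depend on $k$. It is \emph{diffusive with message dimension $p$} if the bracket equals $G_i(v_i-v_j)$, where $v_j=V_j\omega_j\in\R^p$. The observer \eqref{aug}--\eqref{gains} is of this kind.

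\begin{mydef}
Let $\mathcal S$ be a set of sequences of Laplacians. The observer \eqref{gen} is \emph{omniscient} on $\mathcal S$ if, for all $x(0)$, $\zeta(0)$ and $i$, we have $\hat x_i(k)-x(k)\to0$ uniformly over $\mathcal S$. It is \emph{stable} on $\mathcal S$ if the recursion with $y=0$ is exponentially stable, uniformly over $\mathcal S$ and the initial time.
\end{mydef}

\section{Main Result}\label{sec:main}
We state the results first. The propositions and lemmas on which they rest come next, followed by the proofs.

\begin{thm}[Main Result]\label{thm:main}
Let $0<\ell<u$.
\begin{enumerate}
\item[(i)] Suppose that $(A,C)$ is detectable, that $1\le\rho(A)<\frac{u+\ell}{u-\ell}$, and that
\[
\ell^{-1}\big(1-\rho(A)^{-1}\big)<\alpha<u^{-1}\big(1+\rho(A)^{-1}\big).
\]
Then there are $\mu$ and constant matrices $H_i,Q_i,S_i,R_i,S_0,R_0$ for which the error dynamics of \eqref{aug}--\eqref{gains} is exponentially stable, uniformly over all sequences in $\cL$.
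\item[(ii)] An observer \eqref{gen} that is omniscient on all sequences in $\cL$ exists if and only if $(A,C)$ is detectable and
\[
\rho_*<\frac{u+\ell}{u-\ell}.
\]
\item[(iii)] An observer \eqref{gen} that is omniscient on all constant sequences in $\cL$ exists if and only if $(A,C)$ is detectable and
\[
\rho_*<\frac{\sqrt u+\sqrt\ell}{\sqrt u-\sqrt\ell}.
\]
\item[(iv)] For every plant, a single observer \eqref{gen} with constant gains is stable and omniscient on all fixed directed graphs that have weights in $\{0,1\}$ and detectable source components.
\end{enumerate}
In (ii) and (iii) the observer can be chosen stable and diffusive, with constant gains.
\end{thm}

\begin{thm}[Message dimension]\label{thm:dim}\hfill
\begin{enumerate}
\item[(a)] Fix $A,\ell,u$ and the set $\mathcal C=\{C_1,\dots,C_m\}$ of distinct output matrices, and let $m$ grow. Under the conditions of Theorem \ref{thm:main}(i), (ii) or (iii), the constant-gain observer can be chosen with state and message dimension $O(\log m)$ per node, and with equal matrices at nodes with equal $C_i$. If periodic gains are allowed in \eqref{gen}, state dimension $4n$ and message dimension $2n$ suffice.
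\item[(b)] Let $n=1$, $A=a>1$, $C_1=1$, $C_2=\dots=C_m=0$ and $m\ge3$. Suppose that a diffusive observer with constant gains is stable and omniscient on all constant sequences in $\cL$, and that observers $2,\dots,m$ use the same matrices. Then, whatever the state dimensions, $p\ge c\log(m/2)$, where $c>0$ depends only on $a,\ell,u$.
\end{enumerate}
\end{thm}

\begin{remark}
With $\ell=\lambda_2$ and $u=\lambda_m$, the hypotheses of (i) are those of the main theorem of \cite{pm12} for a plant with $\rho(A)\ge1$. By (ii), condition \eqref{pm} is sharp whenever a dominant mode is hidden from at least one observer. By (iv), the spectral restrictions are caused by switching or by a continuum of possible weights. An unknown topology alone imposes none.
\end{remark}

\subsection{Preliminary Results on Weights and Cuts}
We use Bernstein's inequality \cite[Sec.~5.5]{ransford}. If $f$ is a complex polynomial of degree at most $k$, then for all $z\in\mathbb C$,
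\begin{equation}\label{bern}
|f(z)|\le\varphi_{[b,b']}(z)^k\max_{[b,b']}|f|,\qquad \varphi_{[b,b']}(z)=\max_\pm\big|w\pm\sqrt{w^2-1}\big|,\quad w=\frac{2z-b-b'}{b'-b}.
\end{equation}
The function $\varphi_{[b,b']}$ is continuous and equals $1$ on $[b,b']$. Also $\varphi_{[\ell,u]}(0)=1/q$.

Call a sequence $W_0,W_1,\dots$ of $m\times m$ matrices \emph{$(\kappa,\sigma)$-mixing} if $W_tJ=JW_t=J$ and
\[
\|W_{t-1}\cdots W_\tau-J\|\le\kappa\sigma^{t-\tau}\qquad(0\le\tau\le t).
\]

\begin{prop}\label{prop:mix}
(a) For every sequence $L(t)\in\cL$, the sequence $I_m-\alpha L(t)$ is $(1,\sigma)$-mixing with $\sigma=\max\{|1-\alpha\ell|,|1-\alpha u|\}$.

(b) For each $\sigma\in(q,1)$ there are $\kappa$ and a periodic sequence $\alpha_t$, depending only on $\ell,u,\sigma$, such that $I_m-\alpha_tL$ is $(\kappa,\sigma)$-mixing for every fixed $L\in\cL$.
\end{prop}

\begin{proof}
(a) We have $\|W_t-J\|\le\sigma$, and $W_{t-1}\cdots W_\tau-J=(W_{t-1}-J)\cdots(W_\tau-J)$ for $\tau<t$.

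(b) Choose $N$ with $2q^N\le\sigma^N$. With $T_N$ the Chebyshev polynomial, write
\[
T_N\Big(\frac{u+\ell-2\lambda}{u-\ell}\Big)\Big/T_N\Big(\frac{u+\ell}{u-\ell}\Big)=\prod_{t=0}^{N-1}(1-\alpha_t\lambda),
\]
and extend $\alpha_t$ with period $N$. On $[\ell,u]$ this product has modulus at most $2q^N$. Each factor has modulus at most $u/\ell$ there, since $1/\alpha_t\in[\ell,u]$. The matrices $I_m-\alpha_tL$ commute, so grouping them into full periods gives the claim with $\kappa=(u/(\ell\sigma))^N$.
\end{proof}

The necessary conditions come from extrapolating the estimation error to a disconnected graph.

\begin{prop}\label{prop:cut}
Let $\mathcal I$ be a nonempty proper subset of the observers. Suppose that $Ax_0=\lambda x_0$, where $x_0\in\mathbb C^n$ is a unit vector with $C_ix_0=0$ for all $i\in\mathcal I$.

(a) Let $\mathcal F$ be a set of Laplacians that is closed under relabeling the vertices. Suppose that in two of its members the edges leaving $\mathcal I$ have total weights $\beta_1<\beta_2$. If \eqref{gen} is omniscient on all sequences in $\mathcal F$, then $|\lambda|<(\beta_2+\beta_1)/(\beta_2-\beta_1)$.

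(b) If \eqref{gen} is omniscient on all constant sequences in $\cL$, then $|\lambda|<1/q$.
\end{prop}

\begin{proof}
By linearity we may take $x(0)=x_0$ and $\zeta(0)=0$. Fix $i\in\mathcal I$ and put
\[
f_k\big(L(0),\dots,L(k-1)\big)=x_0^*\big(x(k)-\hat x_i(k)\big).
\]
Equation \eqref{gen} defines $f_k$ for weights of either sign, and $f_k$ is affine in each argument. If no argument has an edge leaving $\mathcal I$, then $\omega_j$ stays zero for all $j\in\mathcal I$, so $f_k=\lambda^k$.

(a) Average each of the two Laplacians over all relabelings that preserve $\mathcal I$, obtaining $\bar L_1$ and $\bar L_2$. In $\bar L_h$ every edge leaving $\mathcal I$ has weight $\beta_h/(|\mathcal I|(m-|\mathcal I|))$. Hence
\[
L^\circ=\frac{\beta_2\bar L_1-\beta_1\bar L_2}{\beta_2-\beta_1}
\]
has no such edge. It is an affine combination of members of $\mathcal F$, and the absolute values of the coefficients sum to at most $\beta=(\beta_2+\beta_1)/(\beta_2-\beta_1)$. Expanding in each argument gives
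\[
|\lambda|^k=|f_k(L^\circ,\dots,L^\circ)|\le\beta^k\sup_{\mathcal F^k}|f_k|.
\]
The supremum tends to zero, so $|\lambda|<\beta$.

(b) The function $t\mapsto f_k(t\Pi,\dots,t\Pi)$ is a polynomial of degree at most $k$ with value $\lambda^k$ at $0$. Its maximum modulus on $[\ell,u]$ tends to zero. By \eqref{bern}, $(q|\lambda|)^k\to0$.
\end{proof}

\begin{ex}
Condition \eqref{pm} can be sharp for switching even when all graphs are unweighted and isomorphic. Let $m=2^d$ with $d\ge2$, and let $\mathcal F$ consist of all labelings of the $d$-cube, so that $\lambda_2=2$ and $\lambda_m=2d$. Suppose that the plant is detectable and that an eigenvector with $|\lambda|=\rho(A)$ is invisible to a set $\mathcal I$ of $m/2$ observers. Placing $\mathcal I$ on a facet gives $\beta_1=m/2$. Placing it on the vertices of even parity gives $\beta_2=dm/2$. By Proposition \ref{prop:cut}(a) and Theorem \ref{thm:main}(ii), an observer \eqref{gen} that is omniscient on all sequences in $\mathcal F$ exists exactly when $\rho(A)<(d+1)/(d-1)$. This is \eqref{pm}.
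\end{ex}

\subsection{Construction of the Gain Parameters}
Let $\Theta$ be the spectral projector of $A$ for the eigenvalues with $|\lambda|\ge1$. The first lemma divides $\Theta$ into parts that the observers can estimate locally. The parts vary with $t$, which allows for an arbitrary Jordan structure.

\begin{lemma}\label{lem:local}
If $(A,C)$ is detectable, there are real matrices $K_i$ and $M_i(t)$, $t\ge0$, such that $P_i(A-K_iC_i)^t=0$ for $t\ge n$ and
\[
M_i(t+1)A=AM_i(t),\quad M_i(t)=M_i(t)P_i,\quad \sum_iM_i(t)=\Theta,\quad \|M_i(t)\|\le c_1(1+t)^{2n-2}.
\]
The constant $c_1$ depends only on $A$ and $\mathcal C$, and $K_i$ depends only on $A$ and $C_i$. Observers with equal $C_i$ have equal $M_i(t)$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

A \emph{window} of length $D$ starts from estimates $\xi_i(0)$ and from $\eta_i(0)=s_i(0)=0$. Counting time from its start, it performs for $t=0,\dots,D-1$ the step
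\begin{equation}\label{window}
\begin{aligned}
\nu_i(t)&=y_i(t)-C_i\big(\xi_i(t)+\eta_i(t)\big),\\
\xi_i(t+1)&=\textstyle\sum_j[W_t]_{ij}A\xi_j(t),\\
\eta_i(t+1)&=A\eta_i(t)+K_i\nu_i(t),\\
s_i(t+1)&=\textstyle\sum_j[W_t]_{ij}As_j(t)+mM_i(t+1)K_i\nu_i(t).
\end{aligned}
\end{equation}
It returns $\xi_i(D)+s_i(D)$. The $\xi_i$ approach a common but incorrect trajectory, $\eta_i$ estimates the locally visible part of their error, and $s$ spreads the correction. Running agreement and correction one after the other would halve the exponent of convergence. The next lemma shows that running them together costs only a polynomial factor.

\begin{lemma}\label{lem:window}
Let $(A,C)$ be detectable and let $W_t$ be $(\kappa,\sigma)$-mixing with $\sigma\rho(A)<1$. There are $c_0$ and $\gamma\in(0,1)$, depending only on $A,\mathcal C,\kappa,\sigma$, such that for all $D\ge1$,
\[
\|\one\otimes x(D)-\xi(D)-s(D)\|\le c_0\,mD^{2n}\gamma^D\,\|\one\otimes x(0)-\xi(0)\|.
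\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:window}.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $\mathcal F$ be a finite set of Laplacians of directed graphs whose source components are detectable. Then some observer \eqref{gen} with constant gains is stable and omniscient on the constant sequences in $\mathcal F$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{A constant-gain observer.} Suppose that $(A,C)$ is detectable and $\sigma\rho(A)<1$. Suppose also that there are numbers $\alpha_t$ such that $t\mapsto I_m-\alpha_tL(k+t)$ is $(\kappa,\sigma)$-mixing for every $k$ and every admissible sequence of graphs. Fix $D\ge2$ with
\begin{equation}\label{D}
c_0\,mD^{2n}\gamma^D\le\tfrac12.
\end{equation}

We start a new window at every time. Observer $i$ stores $\hat x_i$ and registers $(\xi_i^t,\eta_i^t,s_i^t)$ for $1\le t\le D-1$. Register $0$ is by definition $(\hat x_i,0,0)$. At time $k$, step $t$ of \eqref{window} is applied to register $t$, using $y_i(k)$ and $W_t=I_m-\alpha_tL(k)$. For $t\le D-2$ the result is stored in register $t+1$. For $t=D-1$, the sum of its $\xi$- and $s$-components becomes $\hat x_i(k+1)$. Each register always uses the same matrices, so the gains are constant. The observer is diffusive, with the single message $v_i=(\xi_i^t,s_i^t)_{t=0}^{D-1}$ per step.

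The variables $(x-\hat x_i,\,x-\xi_i^t,\,\eta_i^t,\,s_i^t)$ obey an autonomous linear recursion with uniformly bounded coefficients. Put $\epsilon(k)=\one\otimes x(k)-\hat x(k)$. The window started from $\hat x(k)$ returns $\hat x(k+D)$. Hence Lemma \ref{lem:window} and \eqref{D} give
\[
\|\epsilon(k+D)\|\le\tfrac12\|\epsilon(k)\|\qquad(k\ge0),
\]
whatever the initial contents of the registers. Moreover, the error variables of register $t$ at time $k+t$ are uniformly bounded linear functions of $\epsilon(k)$. The whole recursion is therefore uniformly exponentially stable, and the observer is stable and omniscient.

\emph{Part (i).} The hypotheses give $\alpha>0$ and $-1/\rho(A)<1-\alpha u<1-\alpha\ell<1/\rho(A)$. By Proposition \ref{prop:mix}(a), the construction applies with $\alpha_t=\alpha$. Change variables to $d_i^t=\xi_i^t-\hat x_i$, so that $d_i^0=0$, and let $z_i=(d_i^t,\eta_i^t,s_i^t)_{t=1}^{D-1}$. Then $\nu_i^t=r_i-C_i(d_i^t+\eta_i^t)$. With right-hand sides evaluated at time $k$,
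\[
\hat x_i(k+1)=\sum_jw_{ij}A\hat x_j+g_i,\qquad d_i^{t+1}(k+1)=\sum_jw_{ij}Ad_j^t-g_i\quad(0\le t\le D-2),
\]
where
\[
g_i=\sum_jw_{ij}A\big(d_j^{D-1}+s_j^{D-1}\big)+mM_i(D)K_i\nu_i^{D-1}.
\]
Consider these equations together with the updates of $\eta_i^t$ and $s_i^t$. Apart from $\sum_jw_{ij}A\hat x_j$, every term is either a constant matrix applied to $(r_i,z_i)$, or a constant matrix independent of $i$ applied to $\sum_jw_{ij}z_j$. This is \eqref{aug}--\eqref{gains} with $\mu=3n(D-1)$.

\emph{Sufficiency in (ii) and (iii).} Write $\R^n=X'\oplus X''$, where $X'$ and $X''$ are the spectral subspaces of $A$ for $|\lambda|\le\rho_*$ and $|\lambda|>\rho_*$. Let $\Theta''$ project onto $X''$ along $X'$. Since $\cU_i\subseteq X'$, we have $\Theta''=\Theta''P_i$. Observer $i$ runs the filter
\[
\chi_i(k+1)=P_i\big[A\chi_i(k)+K_i\big(y_i(k)-C_i\chi_i(k)\big)\big].
\]
The subspace $\cU_i$ is invariant under $A-K_iC_i$. By Lemma \ref{lem:local}, the filter is therefore nilpotent and $\chi_i(k)=P_ix(k)$ for $k\ge n$. From then on $\Theta''\chi_i=\Theta''x$, and $y_i-C_i\Theta''\chi_i$ is the output of the plant restricted to $X'$.

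The restricted plant is detectable and has spectral radius at most $\rho_*$. Apply the construction above to it, and add $\Theta''\chi_i$ to the resulting estimate. For (ii), use Proposition \ref{prop:mix}(a) with $\alpha=2/(u+\ell)$, which gives $\sigma=(u-\ell)/(u+\ell)$. For (iii), use Proposition \ref{prop:mix}(b) with any $\sigma\in(q,1)$ such that $\sigma\rho_*<1$. The cascade is stable, omniscient and diffusive, and its gains are constant.

\emph{Necessity in (ii) and (iii).} If $(A,C)$ is not detectable, some trajectory that does not tend to zero has $y\equiv0$. With $\zeta(0)=0$ it gives $\hat x\equiv0$. Next, if $\rho_*>0$, choose $i$ and an eigenvector $x_0$ with $C_ix_0=0$ and $|\lambda|=\rho_*$. Apply Proposition \ref{prop:cut} with $\mathcal I=\{i\}$. In its part (a), take $\mathcal F=\cL$ and the members $\ell\Pi$ and $u\Pi$, for which $\beta_2/\beta_1=u/\ell$.

\emph{Part (iv).} There are finitely many such graphs, so Lemma \ref{lem:finite} applies.
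\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
(a) The constants $c_0$ and $\gamma$ do not depend on $m$, so \eqref{D} holds with $D=O(\log m)$. The state dimension is at most $3nD$ and the message dimension is at most $2nD$. Equal $C_i$ give equal matrices by Lemma \ref{lem:local}.

With periodic gains, run one window at a time and start each from the value returned by the previous one. Use $\xi_i+\Theta''\chi_i$ as the estimate. Once the filters $\chi_i$ have settled, the error is halved by each window and grows by a bounded factor within it. The state is $(\chi_i,\xi_i,\eta_i,s_i)$ and the message is $(\xi_i,s_i)$.

(b) See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
The exchange of augmented states in \eqref{gains} cannot be avoided. For the plant of Theorem \ref{thm:dim}(b), suppose that $S_0=0$ and $R_0=0$. Then $z_2,\dots,z_m$ are autonomous and may be deleted. What remains has identical sensor-free observers and $p=1$, so it cannot be stable and omniscient on $\cL$ for large $m$.
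\end{remark}

\section{Discussions and Future Work}\label{sec:disc}
The eigenratio condition \eqref{pm} is unnecessary when the graph is known. We have shown that, with $\rho_*$ in place of $\rho(A)$, it is the exact condition for observers of the form \eqref{gen} to tolerate arbitrary switching in $\cL$. No gain has to be recomputed when the graph changes. The matrices of observer $i$ involve the other observers only through $m$, $D$, $\rho_*$ and the sums $\Gamma_h$ of Appendix \ref{app:local}.

The necessary conditions concern updates that are linear in the data and affine in the link weights. They do not apply to nonlinear schemes such as \cite{aoi}. We do not know the threshold when the gains of an observer may be arbitrary functions of its current set of neighbors. We also do not know whether Theorem \ref{thm:dim}(b) holds when the sensor-free observers may differ from one another.

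The designs have not been optimized for performance. Exponential stability of the error dynamics in (i)--(iii) gives bounded errors under bounded noise, but the factor $m$ in \eqref{window} can make the bound large. The order in (iv) is exponential in $m^2$, so that part is only an existence statement. Reducing both quantities is left for future work.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
The pair induced by $(A,C_i)$ on $\R^n/\cU_i$ is observable. Choose a deadbeat gain for it and lift that gain to $K_i$. Then $(A-K_iC_i)^t$ maps into $\cU_i$ for $t\ge n$.

Let $\rho_1,\rho_2,\dots$ be the distinct moduli, at least $1$, of eigenvalues of $A$. Let $X_h$ be the real spectral subspace for the modulus $\rho_h$, let $A_h=A|_{X_h}$, and let $X_0$ be the stable subspace. Being $A$-invariant, $\cU_i$ is the direct sum of the spaces $\cU_i\cap X_h$, $h\ge0$.

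For $h\ge1$, let $P_{ih}$ be the orthogonal projector on $X_h$ with kernel $\cU_i\cap X_h$. By detectability these kernels intersect trivially, so $\Gamma_h=\sum_iP_{ih}$ is positive definite on $X_h$. Define
\[
M_i(t)=0\ \text{ on }X_0,\qquad M_i(t)=A_h^t\,\Gamma_h^{-1}P_{ih}\,A_h^{-t}\ \text{ on }X_h\quad(h\ge1).
\]
The identities $M_i(t+1)A=AM_i(t)$ and $\sum_iM_i(t)=\Theta$ are immediate. Since $\cU_i\cap X_h$ is invariant under $A_h^{-1}$, the matrix $M_i(t)$ vanishes on $\cU_i$. Thus $M_i(t)=M_i(t)P_i$.

All eigenvalues of $A_h$ have the same modulus, so $\|A_h^{\pm t}\|=O((1+t)^{n-1}\rho_h^{\pm t})$. Finally, $\Gamma_h$ dominates the sum of the $P_{ih}$ over one representative of each member of $\mathcal C$. Hence $\|\Gamma_h^{-1}\|$ is bounded in terms of $A$ and $\mathcal C$, and the norm bound follows. \qed

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}
Choose $\gamma<1$ larger than both $\sigma\rho(A)$ and $\rho(A|_{X_0})$. The symbol $\lesssim$ hides constants that depend only on $A,\mathcal C,\kappa,\sigma$. Put
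\[
\Psi(t,\tau)=(W_{t-1}\cdots W_\tau-J)\otimes A^{t-\tau},\qquad\text{so that}\quad\|\Psi(t,\tau)\|\lesssim\gamma^{t-\tau}.
\]
Let $\epsilon(t)=\one\otimes x(t)-\xi(t)$. Then $\epsilon(t+1)=(W_t\otimes A)\epsilon(t)$ and $\nu_i=C_i(\epsilon_i-\eta_i)$. Thus $\epsilon,\eta,s$ depend linearly on $\epsilon(0)$, and we may assume $\|\epsilon(0)\|=1$. With $\bar\epsilon=\frac1m\sum_i\epsilon_i(0)$ we have $\sqrt m\,\|\bar\epsilon\|\le1$ and
\[
\epsilon(t)=\one\otimes A^t\bar\epsilon+\delta(t),\qquad\delta(t)=\Psi(t,0)\epsilon(0),\qquad\|\delta(t)\|\lesssim\gamma^t.
\]

\emph{Local filters.} Put $\tilde\eta_i(t)=A^t\bar\epsilon-\eta_i(t)$. Since $C_i=C_iP_i$, we have $\nu_i=C_i(P_i\tilde\eta_i+\delta_i)$. Also $\tilde\eta_i(t+1)=(A-K_iC_i)\tilde\eta_i(t)-K_iC_i\delta_i(t)$, so
\[
P_i\tilde\eta_i(t)=P_i(A-K_iC_i)^t\bar\epsilon-\sum_{\tau<t}P_i(A-K_iC_i)^{t-1-\tau}K_iC_i\delta_i(\tau).
\]
The first term vanishes for $t\ge n$, and only the indices $\tau\ge t-n$ contribute to the sum. Stacking over $i$ gives
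\begin{equation}\label{innov}
\Big(\sum_i\|P_i\tilde\eta_i(t)\|^2\Big)^{1/2}\lesssim\gamma^t,\qquad\|\nu(t)\|\lesssim\gamma^t.
\end{equation}

\emph{Mean of the correction.} Let $\bar s=\frac1m\sum_is_i$. Since $JW_t=J$,
\[
\bar s(t+1)=A\bar s(t)+\sum_iM_i(t+1)K_i\nu_i(t).
\]
Induction with $AM_i(t)=M_i(t+1)A$ yields $\bar s(t)=\sum_iM_i(t)\eta_i(t)$. Therefore
\[
A^D\bar\epsilon-\bar s(D)=(I-\Theta)A^D\bar\epsilon+\sum_iM_i(D)P_i\tilde\eta_i(D).
\]
By Lemma \ref{lem:local}, \eqref{innov} and the Cauchy--Schwarz inequality,
\[
\big\|\one\otimes\big(A^D\bar\epsilon-\bar s(D)\big)\big\|\lesssim\gamma^D+mD^{2n-2}\gamma^D.
\]

\emph{Disagreement of the correction.} Put $b_i(t)=mM_i(t+1)K_i\nu_i(t)$. By \eqref{innov}, $\|b(t)\|\lesssim mD^{2n-2}\gamma^t$ for $t<D$. Hence
\[
\|s(D)-\one\otimes\bar s(D)\|=\Big\|\sum_{t<D}\Psi(D,t+1)b(t)\Big\|\lesssim mD^{2n-1}\gamma^D.
\]
The lemma follows from these bounds and the identity
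\[
\epsilon(D)-s(D)=\delta(D)+\one\otimes\big(A^D\bar\epsilon-\bar s(D)\big)-\big(s(D)-\one\otimes\bar s(D)\big).
\]
\qed

\subsection{Proof of Lemma \ref{lem:finite}}\label{app:finite}
Choose coordinates $x=(x_U,x_S)$ with $A=\diag(A_U,A_S)$ and $C_i=(C_{iU},C_{iS})$, where $A_U$ carries the eigenvalues with $|\lambda|\ge1$. We estimate $x_S$ by zero. Let $\mathcal O_i$ stack the matrices $C_{iU}A_U^t$ for $0\le t<n$. For $L\in\mathcal F$, put $T_L=L\otimes I+\diag(\mathcal O_i^T\mathcal O_i)$.

Each $T_L$ is invertible. Indeed, let $T_L\xi=0$ and let $i$ maximize $\|\xi_i\|$. Then
\[
0=\xi_i^T(T_L\xi)_i=\|\mathcal O_i\xi_i\|^2+\sum_{j\ne i}a_{ij}\big(\|\xi_i\|^2-\xi_i^T\xi_j\big),
\]
and every term is nonnegative. So $\mathcal O_i\xi_i=0$, and $\xi_j=\xi_i$ whenever $a_{ij}>0$. Repeating the argument gives $\mathcal O_j\xi_i=0$ for every $j$ with a path to $i$. These vertices include a source component, whose detectability forces $\xi_i=0$. Hence $\xi=0$.

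Define $\pi(\lambda)=\sum_{t=0}^N\pi_t\lambda^t$ by $1-\lambda\pi(\lambda)=\prod_{L\in\mathcal F}\det(I-\lambda T_L^{-1})$. By the Cayley--Hamilton theorem, $\pi(T_L)=T_L^{-1}$ for every $L\in\mathcal F$.

Using a delay line, observer $i$ forms $b_i(k)=\mathcal O_i^T\big(y_i(k-n)^T,\dots,y_i(k-1)^T\big)^T$. Since $L\one=0$ and $x_S(k)\to0$,
\[
b(k)=T_L\big(\one\otimes x_U(k-n)\big)+o(1).
\]
The network evaluates $\pi(T_L)b$ by Horner's rule:
\[
\xi^N(k+1)=\pi_Nb(k),\qquad\xi^t(k+1)=T_L\xi^{t+1}(k)+\pi_tb(k-N+t)\quad(0\le t<N).
\]
This has the form \eqref{gen} with constant gains. It contains no feedback loop, so it is stable. For large $k$,
\[
\xi^0(k+N+1)=\pi(T_L)b(k)=\one\otimes x_U(k-n)+o(1).
\]
Thus $A_U^{n+N+1}\xi_i^0(k)-x_U(k)\to0$. The convergence is uniform because $\mathcal F$ is finite. \qed

\subsection{Proof of Theorem \ref{thm:dim}(b)}\label{app:lower}
In this subsection $F_i$ and $V_i$ denote the blocks of those matrices that act on $\zeta_i$. We write $F,G,V$ for the common matrices of observers $2,\dots,m$. When $y=0$, the state matrix of the network is
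\[
\Phi(L)=\diag(F_i)+\diag(G_i)(L\otimes I_p)\diag(V_i).
\]
We use this formula for any complex $m\times m$ matrix $L$, and we put $\Delta(L)=\det(zI-\Phi(L))$.

\emph{Step 1: either $p\ge m-1$, or $a$ is an eigenvalue of $F$.} Let $L\in\cL$ be $\ell\Pi$ plus the Laplacian of a star centered at vertex $1$, with small distinct positive weights $b_2,\dots,b_m$. Deleting the first row and column of $L$ leaves the invertible matrix
\[
L'=\ell I-\tfrac\ell m\one\one^T+\diag(b_i).
\]
An $L'$-invariant subspace that contains $\one$ is invariant under $\diag(b_i)$, and so it equals $\R^{m-1}$.

By stability, $a$ is not an eigenvalue of $\Phi(L)$. Hence there is a solution with $x(k)=a^k$ and $\zeta(k)=a^k\zeta(0)$. Omniscience forces $\hat x_i(0)=1$ for all $i$. Let $Y$ and $Z$ be the $(m-1)\times p$ matrices with rows $Y_i=\sum_jL_{ij}v_j(0)^T$ and $Z_i=v_i(0)^T$, for $i\ge2$. Then $Y=L'(Z-\one v_1(0)^T)$.

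If $aI-F$ is invertible, then $\zeta_i(0)=(aI-F)^{-1}GY_i^T$ for $i\ge2$. So $Z_i$ and $\hat x_i(0)=1$ are linear functions of $Y_i$ that do not depend on $i$. The column space of $Y$ therefore contains $\one$ and the columns of $Z$. It follows that this space is invariant under $L'^{-1}$, hence under $L'$. Thus $p\ge m-1\ge\log(m/2)$. From now on we assume $\det(aI-F)=0$.

\emph{Step 2: a bound for rank-one perturbations.} Put $r=\sqrt a$ and $\Omega=\{|z|\ge r\}\cup\{\infty\}$. For $b\in\mathbb C^3$, let $X(b)$ be the Laplacian of the triangle on $\{1,2,3\}$ with weights $b$. With $\beta=(u-\ell)/3$, we have $\ell\Pi+X(b)\in\cL$ for all $b\in[0,\beta]^3$.

The entries of $\Phi(\ell\Pi+X(b))^k$ have degree at most $k$ in each $b_j$. By stability they are bounded on that cube, uniformly in $k$. Applying \eqref{bern} in each variable and taking $k$th roots gives
\[
\rho\big(\Phi(\ell\Pi+X(b))\big)\le\prod_{j=1}^3\varphi_{[0,\beta]}(b_j).
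\]
Choose $\tau_0>0$, depending only on $a,\ell,u$, such that the right side is less than $r$ whenever $\max_j|b_j|\le\tau_0$.

For $\theta\in[0,2/3]$, choose a real unit vector $d\perp\one$ supported on $\{1,2,3\}$ with $d_1^2=\theta$. For $\tau\in\mathbb C$ we have $\tau dd^T=X(b)$ for some $b$ with $\max_j|b_j|\le|\tau|$. For fixed $z\in\Omega$, the ratio $\Delta(\ell\Pi+\tau dd^T)/\Delta(\ell\Pi)$ is a polynomial in $\tau$. Its degree is at most $p$, because the perturbation of $\Phi$ has rank at most $p$. It equals $1$ at $\tau=0$ and has no zero with $|\tau|\le\tau_0$. Factoring it gives
\begin{equation}\label{ratio}
\left|\frac{\Delta(\ell\Pi-\ell dd^T)}{\Delta(\ell\Pi)}\right|\le B^p\quad\text{on }\Omega,\qquad B=1+\ell/\tau_0.
\end{equation}
The ratio in \eqref{ratio} is analytic on $\Omega$.

\emph{Step 3: the sensor has an effect of order $1/m$.} Let $T(z)=V(zI-F-\ell GV)^{-1}G$, and define $T_1(z)$ likewise from $F_1,G_1,V_1$. Put
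\[
f_\theta(z)=\det\big(I_p+\ell T+\ell\theta(T_1-T)\big).
\]
If a real matrix $O$ with $m$ rows has orthonormal columns, the matrix determinant lemma gives
\[
\frac{\Delta(\ell I-\ell OO^T)}{\Delta(\ell I)}=\det\big(I+\ell\,I\otimes T+\ell\,(O^Te_1e_1^TO)\otimes(T_1-T)\big).
\]
The matrix $O^Te_1e_1^TO$ is symmetric, has rank at most one, and has trace $\|O^Te_1\|^2$. So the right side is $f_{1/m}$ for $O=\one/\sqrt m$, and it is $f_0f_{\theta+1/m}$ for $O=(\one/\sqrt m,\ d)$. The ratio in \eqref{ratio} is therefore the rational function
\[
h_\theta=\frac{f_0\,f_{\theta+1/m}}{f_{1/m}}.
\]
In particular, $f_0=h_0$ is analytic on $\Omega$, satisfies $|f_0|\le B^p$ there, and has $f_0(\infty)=1$.

Now $h_\theta$ is a polynomial in $\theta$ of degree at most $p$. By Lagrange interpolation from $[0,2/3]$, it is analytic on $\Omega$ for every complex $\theta$. By \eqref{bern}, $|h_\theta|\le B_1^p$ for $|\theta|\le1$, where $B_1=B\max_{|\theta|\le1}\varphi_{[0,2/3]}(\theta)$. Put $g=f_0/f_{1/m}-1$. The Schwarz lemma in the variable $\theta$ gives
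\begin{equation}\label{small}
|f_0\,g|=|h_{-1/m}-h_0|\le 2B_1^p/m\quad\text{on }\Omega.
\end{equation}
On the other hand,
\[
\frac{f_0}{f_{1/m}}=\frac{\det(zI-F)}{\Delta(\ell\Pi)}\cdot\frac{\Delta(\ell I)}{\det(zI-F-\ell GV)},
\]
and the second factor is a polynomial. The product tends to $1$ at infinity, and $\Delta(\ell\Pi)$ has no zero with $|z|\ge r$. Hence $g$ is analytic on $\Omega$, and $g(a)=-1$ by Step 1.

\emph{Step 4: conclusion.} Let $\mathrm P_\infty$ be normalized arc length on $|z|=r$, and let $\mathrm P_a$ be the Poisson measure of $\Omega$ at $a$. Its density with respect to $\mathrm P_\infty$ is $(a^2-r^2)/|a-z|^2$, which is at most $B_2=(a+r)/(a-r)$. The function $p\log B-\log|f_0|$ is nonnegative on the circle. By subharmonicity, $\int\log|f_0|\,d\mathrm P_\infty\ge\log|f_0(\infty)|=0$. Therefore
\[
-\int\log|f_0|\,d\mathrm P_a\le\int\big(p\log B-\log|f_0|\big)\,d\mathrm P_a\le B_2\,p\log B.
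\]
Subharmonicity of $\log|g|$ and \eqref{small} now give
\[
0=\log|g(a)|\le\int\log|f_0g|\,d\mathrm P_a-\int\log|f_0|\,d\mathrm P_a\le\log\frac2m+p\,(\log B_1+B_2\log B).
\]
The constants $B,B_1,B_2$ depend only on $a,\ell,u$. Together with Step 1, this proves the claim with $c=\min\{1,(\log B_1+B_2\log B)^{-1}\}$. \qed

\begin{thebibliography}{99}
\bibitem{pm12} S.~Park and N.~C. Martins, ``An augmented observer for the distributed estimation problem for LTI systems,'' in \emph{American Control Conference}, 2012; arXiv:1112.0835.
\bibitem{pm17} S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Automat. Contr.}, vol.~62, no.~2, 2017.
\bibitem{ms18} A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Automat. Contr.}, vol.~63, no.~11, 2018.
\bibitem{wm18} L.~Wang and A.~S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Automat. Contr.}, vol.~63, no.~7, 2018.
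\bibitem{fattore} G.~Fattore, M.~E. Valcher, R.~Gao, and G.-H. Yang, ``Distributed observer design for discrete-time LTI systems via Jordan canonical form,'' arXiv:2605.00210, 2026.
\bibitem{split} L.~Wang, J.~Liu, B.~D.~O. Anderson, and A.~S. Morse, ``Split-spectrum based distributed state estimation for linear systems,'' \emph{Automatica}, vol.~161, 2024.
\bibitem{aoi} A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' \emph{IEEE Trans. Automat. Contr.}, vol.~67, no.~12, 2022.
\bibitem{liuhuang} T.~Liu and J.~Huang, ``Distributed exponential state estimation of linear systems over jointly connected switching networks,'' arXiv:2205.00218, 2022.
\bibitem{chen} Y.~Chen, T.~Liu, and J.~Huang, ``Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems,'' arXiv:2602.07975, 2026.
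\bibitem{koo} S.~Koo, J.~G. Lee, and H.~Shim, ``On stability of a distributed observer over switching networks: The case of commutative coupling,'' arXiv:2609.26065, 2026.
\bibitem{yan} J.~Yan, X.~Yang, Y.~Mo, and K.~You, ``A distributed implementation of steady-state Kalman filter,'' arXiv:2101.10689, 2021.
\bibitem{youxie} K.~You and L.~Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Automat. Contr.}, vol.~56, no.~10, 2011.
\bibitem{gu} G.~Gu, L.~Marinovici, and F.~L. Lewis, ``Consensusability of discrete-time dynamic multiagent systems,'' \emph{IEEE Trans. Automat. Contr.}, vol.~57, no.~8, 2012.
\bibitem{kia} S.~S. Kia, B.~Van Scoy, J.~Cort\'es, R.~A. Freeman, K.~M. Lynch, and S.~Mart\'{\i}nez, ``Tutorial on dynamic average consensus,'' \emph{IEEE Control Systems Magazine}, vol.~39, no.~3, 2019.
\bibitem{bai} H.~Bai, R.~A. Freeman, and K.~M. Lynch, ``Distributed Kalman filtering using the internal model average consensus estimator,'' in \emph{American Control Conference}, 2011.
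\bibitem{bc} S.~Bittanti and P.~Colaneri, \emph{Periodic Systems: Filtering and Control}. Springer, 2009.
\bibitem{sh} S.~Sundaram and C.~N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{American Control Conference}, 2007.
\bibitem{rs} G.~Ranade and A.~Sahai, ``Control capacity,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, no.~1, 2019.
\bibitem{kt} P.~P. Khargonekar and A.~Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Automat. Contr.}, vol.~30, no.~10, 1985.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{kovalev} D.~Kovalev, E.~Gasanov, A.~Gasnikov, and P.~Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{NeurIPS}, 2021.
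\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
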